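# TRAVEL-TIME ORACLES FOR SPARSE TIME-DEPENDENT NETWORKS WITH LINEARLY MANY BREAKPOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every directed network with $n$ vertices, $O(n)$ arcs and piecewise linear, strictly FIFO delays with $O(n)$ breakpoints has, for each fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximate travel-time oracle with space $n^2/2^{\Omega(\log^{1/4}n)}$ and query time $n/2^{\Omega(\sqrt{\log n})}$. The delays are continuous, positive and periodic, the period and the delays are at most polynomial multiples of the smallest delay, and real numbers have unit cost. No symmetry, topological restriction or upper bound on slopes is needed. Both savings become polynomial in $n$ if the network is planar, or if it has bounded travel-time slopes and bounded opposite trips. Preprocessing takes polynomial, but not subquadratic, time.

*Mathematics Subject Classification.* 05C85, 05C12, 68W25, 68P05.

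*Key words and phrases.* Time-dependent shortest paths, distance oracles, concavity-spoiling breakpoints, function inversion.

## 1. Introduction

A route planner answers many queries on the same network. It cannot afford to search the whole network for each of them, nor to tabulate all the answers. A distance oracle is a compromise: it should use subquadratic space and answer in sublinear time.

On roads, the delay of an arc depends on the moment at which it is entered, so every origin-destination pair has a whole travel-time *function*. This function can have $n^{\Theta(\log n)}$ breakpoints [7]. Kontogiannis and Zaroliagis [13] studied how to approximate it, for one pair and for one origin, and also formulated the problem for many origins. The cost of their methods is proportional to the number $K^*$ of breakpoints at which the slope of an arc delay increases. This factor reappears in the space of their oracle [14]. Every nonconstant periodic delay has such a breakpoint, so $K^*=\Omega(n)$ as soon as a constant fraction of the roads is ever congested. The space bound is then superquadratic. The known remedy [12] needs further assumptions on the geometry of the network.

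In this work we obtain subquadratic space and sublinear query time for sparse FIFO networks with linearly many breakpoints and a polynomially bounded range of times, without any geometric assumption (Theorem 2.1). There are two main steps. First, up to logarithmic factors, $n+K^*$ runs of Dijkstra's algorithm determine approximations of *all* $n^2$ travel-time functions (Theorem 3.4). Second, the exact outcome of a run in a sparse network can be kept in sublinear space and read back locally (Theorem 4.3).

### 1.1. Notation

Let $G=(V,A)$ be a directed graph with $n$ vertices, $m\ge n$ arcs and no parallel arcs. Each arc $a$ has a continuous, piecewise linear (pwl) delay function $D[a]:\mathbb R\to\mathbb R_{>0}$ of period $T$. Throughout we assume the *strict FIFO property*: $Arr[a](t)=t+D[a](t)$ is strictly increasing. It is then a bijection of $\mathbb R$, with inverse $Dep[a]$.

For a walk $p$, let $Arr[p]$ be the composition of the arrival functions of its arcs, $Dep[p]$ its inverse, and $D[p](t)=Arr[p](t)-t$. Concatenation is written $p\oplus q$. The minimum of $Arr[p]$ over all $od$-walks is $Arr[o,d]$. Its inverse is the latest-departure function $Dep[o,d]$, and $D[o,d](t)=Arr[o,d](t)-t$. If there is no $od$-walk, then $Arr[o,d]=+\infty$ and $Dep[o,d]=-\infty$.

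The arc delays have $K$ breakpoints per period in total. Of these, $K^*$ are *concavity-spoiling*, meaning that the slope increases there [13]. Let $D_{\min}$ and $D_{\max}$ be the smallest and largest values of any arc delay, and put
$$\Gamma=\log_2\left(2+\frac{T+nD_{\max}}{D_{\min}}\right).$$
The notation $\tilde O$ hides factors polynomial in $1/\varepsilon$, $\Gamma$ and $\log(m+K)$.

A *forward probe* from $(y,\theta)$ computes $Arr[y,v](\theta)$ for all $v$. A *backward probe* computes $Dep[v,y](\theta)$ for all $v$. These $n$ numbers are the *entries* of the probe, and one run of the time-dependent Dijkstra algorithm finds them [4]. A backward probe is a forward probe in the *reversed network*, where each arc $a$ is turned around and given the arrival function $z\mapsto-Dep[a](-z)$.

We use a unit-cost real RAM with rounding. A stored time counts as one word, just as a breakpoint does in [13]. We never pack several items into one real number, and we make no claim about bit complexity.

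**Definition 1.1.** Time-Dependent Oracle (TDO)

| | |
|---|---|
| INPUT: | *A network as above, and $\varepsilon\in(0,1]$.* |
| GOAL: | *A data structure which, given any $(o,d,t)\in V\times V\times\mathbb R$ and read access to the input, returns a value $\overline D$ with $D[o,d](t)\le\overline D\le(1+\varepsilon)D[o,d](t)$.* |

Queries with $o=d$ are answered by $0$.

## 2. Succinct Representations of All Travel-Time Functions

Static undirected sparse graphs have $(1+\varepsilon)$-approximate oracles with subquadratic space and sublinear query time; see [1, 2]. For sparse time-dependent networks, Kontogiannis and Zaroliagis [14] achieve sublinear query time with space $O((K^*+1)n^{2-\gamma})$, for a constant $\gamma\in(0,1)$, under the following assumption.

**Assumption 2.1.** *There are constants $\Lambda_{\min}\in[0,1)$, $\Lambda_{\max}\ge0$ and $\zeta\ge1$ such that:*

1. *(Bounded slopes) All slopes of the finite functions $D[u,v]$ lie in $[-\Lambda_{\min},\Lambda_{\max}]$.*
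2. *(Bounded opposite trips) $D[v,u](t)\le\zeta\cdot D[u,v](t)$ for all $u,v,t$.*

The closest result to ours is due to Kontogiannis, Wagner and Zaroliagis [12], who remove the factor $K^*$ by adding two more assumptions. One limits the growth of free-flow balls under congestion. The other requires the Dijkstra rank of every query to be a fixed power of its travel time, up to polylogarithmic factors. We prove the following.

**Theorem 2.1.** *TDO has solutions with the following bounds, where space is counted in addition to the input.*

| | Network | Space | Query time |
|---|---|---|---|
| (a) | Arbitrary | $\tilde O\big((n+K^*)\,m/2^{\Omega(\log^{1/4}m)}\big)$ | $\tilde O\big(m/2^{\Omega(\sqrt{\log m})}\big)$ |
| (b) | Planar | $\tilde O\big((n+K^*)\,n^{1-\delta}\big)$ | $\tilde O\big(n^{2/3+2\delta}\big)$ |
| (c) | Satisfying Assumption 2.1 | $\tilde O\big((n+K^*)\,m^{1-\delta}\big)$ | $\tilde O\big(m^{1-\delta}\big)$ |

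*In (b), $\delta\in(0,1/6)$ is arbitrary. In (c), $\varepsilon$ is fixed and $\delta=\Omega(\varepsilon^2)$, with a constant depending on those of Assumption 2.1. Preprocessing is randomized and polynomial in $m,K,\Gamma,1/\varepsilon$. With high probability, the guarantees hold for all queries simultaneously.*

For $m,K=O(n)$, fixed $\varepsilon$ and polylogarithmic $\Gamma$, all three oracles have space $o(n^2)$ and query time $o(n)$. Part (c) needs neither of the extra assumptions of [12]. Parts (a) and (b) also dispense with Assumption 2.1. To our knowledge, no such guarantee was known in any of the three cases when $K^*=\Theta(n)$.

We do not know whether the savings in (a) can be made polynomial. Also, unlike [12], we do not obtain subquadratic preprocessing *time*. The following variant of a reduction of Jin and Xu [11] shows an obstacle to this in cases (a) and (c).

**Remark:** Given a graph on $\nu$ vertices, take six copies $V_1,\dots,V_6$ of its vertex set. Join $V_1V_2$, $V_3V_4$ and $V_5V_6$ according to its edges, with delay $1$. Join $V_2V_3$ and $V_4V_5$ by identity matchings. All connections are two-way. The period has one long phase per vertex $z$, in which the matching arcs of $v$ have delay $1$ if $v$ is adjacent to $z$, and $2$ otherwise. Slow transitions between phases ensure Assumption 2.1, and pendant vertices make $n,m=\Theta(\nu^2)$ and $K=O(n)$.

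For an edge $uz$, the travel time from $u\in V_1$ to $u\in V_6$ at the start of phase $z$ is $5$ if $uz$ lies in a 4-clique, and at least $6$ otherwise. For $\varepsilon<1/5$, preprocessing time $n^{2-\Omega(1)}$ with query time $n^{1-\Omega(1)}$ would therefore detect 4-cliques in time $\nu^{4-\Omega(1)}$. As far as we know, this has been achieved only through fast matrix multiplication.

## 3. Approximating Delay Functions for All OD-Pairs

### 3.1. The Technique of Primitive Images

Foschini et al. [7] project each breakpoint back to a departure time from the origin, called its primitive image. Between consecutive images $D[o,d]$ is concave, so a few samples approximate it. Only concavity-spoiling breakpoints need to be projected [13]. This leads to $\tilde O(K^*+1)$ probes for one pair [7, 13, 16] and, under bounded slopes, for one origin [13, 14]. The images depend on the origin, so treating all origins multiplies the cost by $n$.

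### 3.2. Overview of our Sampling Technique

We place the samples at the arcs that carry the breakpoints, where all origins and destinations can share them. We organize them by a dyadic hierarchy of time intervals, as is customary in offline dynamic graph algorithms (e.g., [5]). The added difficulty is that a journey takes time, and a steep arc can amplify an earlier rounding error without bound. We therefore round only after the last arc that has a concavity-spoiling breakpoint near the time of the journey.

Fix $\eta\le1/4$ with $1/\eta$ an integer, and a threshold $B\ge1$.

**Cells.** A *scale* is a number $\beta=2^iT$, $i\in\mathbb Z$, in $[D_{\min},\,4(T+nD_{\max})]$. There are $O(\Gamma)$ scales, and the largest exceeds $T$. Every $\Delta\in[D_{\min},2nD_{\max}]$ has a unique scale $\alpha$ with $\alpha/2<\Delta\le\alpha$, called *the scale of* $\Delta$.

A *cell* of scale $\beta$ is an interval $I=[k\beta,(k+1)\beta)$, $k\in\mathbb Z$.

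- It *serves* the departure times in $[k\beta,(k+2)\beta)$.
- Its *sample times* are the multiples of $\eta\beta$ in $[k\beta,(k+3)\beta]$.
- Its *window* is $[(k-2)\beta,(k+10)\beta]$.

Cells that differ by a multiple of $T$ are stored and counted once.

Let $Act(I)$ be the set of arcs with a concavity-spoiling breakpoint in the window of $I$. The other arcs are *quiet* in $I$, and they form the subnetwork $G_I$. A walk is quiet if all its arcs are.

If $\beta$ is not the largest scale, let $Act^+(I)=Act(I')$, where $I'\supset I$ is the cell of scale $2\beta$. The windows are nested, so $Act(I)\subseteq Act^+(I)$. The cell $I$ is *heavy* if it has the largest scale or if $|Act^+(I)|>B$. Otherwise it is *light*.

**Probes.** We run the following probes both in $G$ and in $G_I$, for every sample time $\theta$ of $I$.

- *Light probes:* if $I$ is light, a forward and a backward probe from $(y,\theta)$, for every head $y$ of an arc of $Act^+(I)$.
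- *Heavy probes:* if $I$ is heavy, a backward probe from $(y,\theta)$, for every $y\in V$.

**Estimates.** Consider a query $(o,d,t)$, a cell $I$ of scale $\beta$ serving $t$, a vertex $y$ and a sample time $\theta$. Write $t^-=Dep[o,y](\theta)$ and $t^+=Arr[y,d](\theta)$. There are two *estimates through $y$*. With $t^\pm$ computed in $G$, the first is
$$t^+-t,\qquad\text{provided that } t\le t^-. \tag{1}$$
With $t^\pm$ computed in $G_I$, the second is
$$\Big(1+\frac{t^--t}{2\beta}\Big)(t^+-t^-),\qquad\text{provided that } t\le t^-\text{ and } t^+\le t+2\beta. \tag{2}$$
An estimate whose condition fails is $+\infty$.

Let $\mathrm{LIGHT}(o,d,t)$ be the least estimate over the light cells $I$ serving $t$ and the heads $y$ of arcs of $Act^+(I)$. Let $\mathrm{HEAVY}(o,d,t)$ be the least estimate over the heavy cells serving $t$, using only $y=d$. In that case $t^+=\theta$, so no forward probe is needed.

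### 3.3. Correctness of the Sampling Technique

We first show that on quiet walks, concavity and positivity can replace a bound on the slopes.

**Proposition 3.1.** *Let $p$ be quiet in $I=[k\beta,(k+1)\beta)$. Suppose that $\theta\in[k\beta,(k+4)\beta]$ and $D[p](\theta)\le2\beta$. Then, whenever $|\theta'-\theta|\le2\beta$,*
$$|D[p](\theta')-D[p](\theta)|\le\frac{|\theta'-\theta|}{2\beta}\,D[p](\theta).$$

*Proof.* Write $f=D[p]$ and $\rho=2\beta$. The window $[w_1,w_2]$ contains $[\theta-\rho,\theta+3\rho]$. Let $u=Dep[p](w_2)$, so that $u\ge\theta$. For departures in $[w_1,u]$, every arc of $p$ is entered within the window. A composition of increasing concave functions is concave, so $f$ is concave on $[w_1,u]$.

Since $f(\theta-\rho)\ge0$, concavity gives
$$f(\theta+x)\le(1+x/\rho)f(\theta)\qquad\text{for }0\le x\le u-\theta.$$
If $u<\theta+\rho$, this would imply $w_2=u+f(u)<\theta+3\rho$, a contradiction. Hence $f$ is concave and nonnegative on all of $[\theta-\rho,\theta+\rho]$. The same upper bound then holds for $f(\theta-x)$, $0\le x\le\rho$. Interpolating between $\theta$ and $\theta\pm\rho$ gives $f(\theta\pm x)\ge(1-x/\rho)f(\theta)$. □

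**Proposition 3.2.** *Every estimate is at least $D[o,d](t)$. Moreover, let a cell $I$ of scale $\beta$ serve $t$. Let $p=p_1\oplus p_2$ be an $od$-walk, split at a vertex $y$, with $\Delta=D[p](t)\le\beta$.*

1. *If $p_2$ is quiet in $I$, then some estimate of $I$ through $y$ is at most $\Delta+2\eta\beta$.*
2. *If $p$ is quiet in $I$, then some estimate of $I$ through $y$ is at most $(1+3\eta)\Delta$.*

*Proof.* Estimate (1) is an upper bound by the FIFO property. If estimate (2) is finite, then some quiet walk leaves $o$ at $t^-\in[t,t+2\beta]$ and takes time $t^+-t^-\le2\beta$. By Proposition 3.1, its delay at time $t$ is at most the estimate.

For the other claims, let $\theta_0=Arr[p_1](t)$. Let $\theta$ be the first sample time not before $\theta_0$, so that $\theta\le\theta_0+\eta\beta$.

CASE 1: $p_2$ is quiet. In $G$ we have $t^-\ge t$. Proposition 3.1 gives
$$t^+\le\theta+(1+\eta/2)D[p_2](\theta_0)\le t+\Delta+2\eta\beta .$$

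CASE 2: $p$ is quiet. Proposition 3.1, applied to $p_1$ at time $t$, gives
$$Arr[p_1](t+2\eta\beta)\ge t+2\eta\beta+(1-\eta)D[p_1](t)\ge\theta_0+\eta\beta\ge\theta .$$
Hence $t_1=Dep[p_1](\theta)$ lies in $[t,t+2\eta\beta]$. A second application gives $\Delta_1:=D[p](t_1)\le(1+\eta)\Delta$.

When started at $t_1$, the walk $p$ passes $y$ exactly at time $\theta$. So in $G_I$ we have $t^-=t_1+x$ for some $x\ge0$, and
$$t^+\le t_1+\Delta_1\le t+(1+3\eta)\beta\le t+2\beta.$$
Thus the condition of (2) holds. As $\Delta_1\le2\beta$, the estimate is at most
$$\Big(1+\eta+\frac{x}{2\beta}\Big)(\Delta_1-x)\le(1+\eta)\Delta_1\le(1+3\eta)\Delta. \qquad\square$$

It remains to find a suitable cell for each walk.

**Proposition 3.3.** *Let $p$ be an $od$-walk, $t$ a time and $\alpha$ a scale. There are a cell $I\ni t$ of scale $\beta\ge\alpha$ and a split $p=p_1\oplus p_2$ at a vertex $y$ such that:*

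- *if $I$ is heavy then $y=d$, and if $I$ is light then $y$ is the head of an arc of $Act^+(I)$;*
- *either $\beta=\alpha$ and $p_2$ is quiet in $I$, or all of $p$ is quiet in $I$.*

*Proof.* Take the least scale $\beta\ge\alpha$ whose cell $I\ni t$ is heavy or has an arc of $p$ in $Act^+(I)$. It exists because the cells of the largest scale are heavy. If $I$ is heavy, let $p_2$ be empty. Otherwise, split $p$ after its last arc in $Act^+(I)$. In both cases $p_2$ is quiet.

If $\beta>\alpha$, let $I_0\ni t$ be the cell of scale $\beta/2$. By the choice of $\beta$, the walk $p$ avoids $Act^+(I_0)=Act(I)$, so it is quiet in $I$. □

### 3.4. Time and Space Complexity of the Sampling

**Theorem 3.4.** *For every query,*
$$D[o,d](t)\le\min\{\mathrm{LIGHT}(o,d,t),\mathrm{HEAVY}(o,d,t)\}\le(1+4\eta)D[o,d](t).$$
*There are $O(K^*\Gamma/\eta)$ light probes and $O\big((1+K^*\Gamma/B)\,n/\eta\big)$ heavy probes. LIGHT reads $O(B\Gamma/\eta)$ entries of light probes, all at $o$ or $d$. HEAVY reads $O(\Gamma/\eta)$ entries of heavy probes, all at $o$.*

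*Proof.* The lower bound is part of Proposition 3.2. If $D[o,d](t)$ is finite, apply Proposition 3.3 to an optimal path and to the scale $\alpha$ of $D[o,d](t)$. The upper bound then follows from Proposition 3.2, since $2\eta\alpha<4\eta D[o,d](t)$.

A point in time lies in at most 13 windows of each scale, and each cell contains two cells of half its scale. Hence $\sum_I|Act^+(I)|\le26K^*$ at each scale below the largest. In particular, at most $26K^*/B$ cells of such a scale are heavy. The largest scale has a single cell. Finally, a cell has $3/\eta+1$ sample times, and two cells per scale serve $t$. The counts follow. □

Light cells without probes are not stored, and the others are located by binary search.

**Remark:** With $B=n$ and $\eta=\Theta(\varepsilon)$ we use $O((n+K^*)\Gamma/\varepsilon)$ probes. Each estimate is an affine function of $t$ on an interval. Their lower envelope is thus an explicit, possibly discontinuous, pwl approximation of $D[o,d]$. This solves the multiple-origin problem MOTDDA of [13] for all origins at once. When $K^*=\Omega(n)$, the number of probes is within logarithmic factors of the bound in [13] for a single pair.

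## 4. How to Solve TDO

Storing $\Theta(n)$ probes in full would still take quadratic space. We shrink the light probes by a factor $\sigma_1$, and the heavy probes by a much larger factor $\sigma_2\le m$. The heavy entries become expensive to read, but a query needs very few of them. Throughout this section,
$$B=m\sigma_1/\sigma_2 .$$
If each light probe takes $\tilde O(m/\sigma_1)$ words and each heavy probe takes $\tilde O(m/\sigma_2)$, then Theorem 3.4 bounds the total space by
$$\tilde O\Big(K^*\frac m{\sigma_1}+\Big(1+\frac{K^*}B\Big)n\frac m{\sigma_2}\Big)=\tilde O\Big(\frac{(n+K^*)\,m}{\sigma_1}\Big). \tag{3}$$

### 4.1. The Case of Bounded Slopes and Opposite Trips

In this subsection only, Assumption 2.1 holds. Put $L=\max\{1+\Lambda_{\max},1/(1-\Lambda_{\min})\}$. Then all finite functions $Arr[u,v]$ and $Dep[u,v]$ are $L$-Lipschitz.

We keep only the entries at a few landmarks, and reach the landmarks by recursive ball growing. This kind of search is due to [1] for static graphs and to [14] for time-dependent ones. We need a worst-case version of it.

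**Proposition 4.1.** *There is a constant $c=c(L,\zeta)\ge1$ with the following property. For every $\sigma\ge2$ one can sample a set $X\subseteq V$ and then, given any $(o,d,t)$, list pairs $(x,\theta)$ with $x\in X\cup\{d\}$ and $\theta\ge Arr[o,x](t)$. If $d$ is reachable from $o$, one of these pairs satisfies*
$$Arr[x,d](\theta)-t\le(1+\eta)D[o,d](t). \tag{4}$$
*With high probability, $|X|=\tilde O(m/\sigma)$ and every listing takes time $\tilde O(\sigma^{c/\eta})$.*

*Proof.* Let $\kappa=\eta/(2+2L(L+\zeta))$. We run the following procedure for each scale $\alpha$. Put $r=\kappa\alpha$, and let $g$ be the largest number $2^iT$ with $Lg\le\kappa^2\alpha/4$. Write $\lceil\theta\rceil_g$ for $\theta$ rounded up to a multiple of $g$.

A *search* from $(x,\theta)$ runs Dijkstra's algorithm as long as the smallest label is at most $\theta+r$.

- If it settles a vertex $z\in X\cup\{d\}$, with label $\theta_z$, it lists $(z,\theta_z)$ and stops.
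- Otherwise it starts a new search from $(z,\lceil\theta_z\rceil_g)$ for every unsettled $z$ whose label $\theta_z$ satisfies $\lceil\theta_z\rceil_g\le t+2\alpha$.

The first search starts from $(o,\lceil t\rceil_g)$. Starting times grow by more than $r$ at each step, so the recursion has depth at most $2/\kappa$.

Let $X$ contain all vertices of out-degree greater than $\sigma$, together with a random sample of rate $\tilde O(1/\sigma)$. Modulo $T$, the logarithm of the number of possible starting pairs is $\tilde O(1)$. So with high probability no search settles $\sigma$ vertices without meeting $X$. Each search then takes time $\tilde O(\sigma^2)$ and has at most $\sigma^2$ children. This gives the time bound.

Now let $\alpha$ be the scale of $D[o,d](t)$, and put $\Phi(x,\theta)=Arr[x,d](\theta)$. Suppose that the search from $(x,\theta)$ lists nothing. The first unsettled vertex $z$ on an optimal path from $(x,\theta)$ to $d$ has its exact label, so
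$$\Phi(z,\lceil\theta_z\rceil_g)\le\Phi(x,\theta)+Lg.$$
Follow these choices from the first search. The accumulated error is at most $(2/\kappa+2)Lg\le\kappa\alpha$. Hence $\lceil\theta_z\rceil_g\le\Phi(z,\lceil\theta_z\rceil_g)\le t+2\alpha$ at each step, and the next search is indeed started. The chain therefore ends with a search from some $(x,\theta)$ that lists a pair $(z,\theta_z)$.

If $z=d$, then $\Phi(z,\theta_z)=\Phi(x,\theta)$. Otherwise $D[z,x](\theta)\le\zeta r$ and $\theta_z\le\theta+r$, so $Arr[z,x](\theta_z)\le\theta+(\zeta+L)r$. Returning through $x$ gives
$$\Phi(z,\theta_z)\le\Phi(x,\theta)+L(L+\zeta)r.$$
The total error is at most $(1+L(L+\zeta))\kappa\alpha=\eta\alpha/2<\eta D[o,d](t)$. □

The proposition also applies to the reversed network, with $L\zeta$ in place of $\zeta$. Indeed, let $r=\theta-Dep[u,v](\theta)$. Then $Arr[v,u](\theta-r)\le\theta+(\zeta-1)r$, and hence
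$$\theta-Dep[v,u](\theta)\le r+L(\zeta-1)r\le L\zeta r.$$

Choose $c$ large enough for both networks. Let $X_1$ be the union of their two sets for $\sigma=\sigma_1$, and let $X_2$ be the set of the original network for $\sigma=\sigma_2$. We keep the entries of the light probes at $X_1$, and those of the heavy probes at $X_2$. Set $\eta=1/\lceil60L^2/\varepsilon\rceil$.

**Correctness of the query algorithm.** We treat three cases, each of which calls the previous one. By the FIFO property, none of them underestimates.

CASE A: $o,d\in X_1$. List the pairs $(x,\theta)$ of Proposition 4.1 for $X_2$. Return the least of $\mathrm{LIGHT}(o,d,t)$ and the values $\theta-t+\mathrm{HEAVY}(x,d,\theta)$, where HEAVY is read as $0$ if $x=d$. All required entries have been kept, and LIGHT is evaluated only once.

Take a pair satisfying (4). Put $\Delta=Arr[x,d](\theta)-t$, and let $\alpha$ be the scale of $\Delta$. Let $p=p'\oplus q$, where $p'$ is optimal from $(o,t)$ to $x$ and $q$ is optimal from $(x,\theta)$ to $d$. Then $D[p](t)\le\Delta$. Let $I$, of scale $\beta$, be the cell given by Proposition 3.3 for $p,t,\alpha$.

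- If $I$ is light, Proposition 3.2 gives $\mathrm{LIGHT}(o,d,t)\le(1+4\eta)\Delta$.
- If $I$ is heavy, it serves $\theta$, because $t\in I$ and $t\le\theta\le t+\beta$. Also, either $\beta=\alpha$ or $q$ is quiet. Proposition 3.2, applied to $q$ at time $\theta$ with $y=d$, gives $\mathrm{HEAVY}(x,d,\theta)\le D[q](\theta)+4\eta\Delta$.

The stretch is therefore at most $(1+\eta)(1+4\eta)$.

CASE B: $d\in X_1$ and $o$ is arbitrary. List the pairs $(x,\theta)$ for $\sigma_1$. Minimize $\theta-t$ plus the answer of Case A to $(x,d,\theta)$. The stretch is at most $(1+\eta)^2(1+4\eta)\le1+9\eta$.

CASE C: $o$ and $d$ are arbitrary. Try the deadlines $\tau=t+(1+\eta)^iD_{\min}$, $i\ge0$, up to $t+2nD_{\max}$. For each, Proposition 4.1 in the reversed network lists pairs $(x,\theta)$ with $x\in X_1\cup\{o\}$ and $\theta\le Dep[x,d](\tau)$. Accept $\tau$ if, for some pair, the answer of Case B to $(o,x,t)$ is at most $\theta-t$. An accepted deadline can be met. Return the least accepted value of $\tau-t$, or $+\infty$ if there is none.

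Let $\Delta=D[o,d](t)$ be finite. Some deadline has $\tau-t=(1+\xi)\Delta$ with $20L^2\eta\le\xi\le60L^2\eta\le\varepsilon$. Since $Arr[o,d]$ is $L$-Lipschitz, $Dep[o,d](\tau)\ge t+20L\eta\Delta$. By the reversed form of (4), some listed pair has
$$Dep[o,x](\theta)\ge Dep[o,d](\tau)-2\eta\Delta\ge t+18L\eta\Delta .$$
Since $Dep[o,x]$ is $L$-Lipschitz, $\theta-Arr[o,x](t)\ge18\eta\Delta$. In particular $D[o,x](t)\le\tau-t\le2\Delta$, so Case B errs by at most $18\eta\Delta$. Hence $\tau$ is accepted, and the stretch is at most $1+\varepsilon$.

**Time and space complexity.** A query takes time $\tilde O\big(\sigma_1^{2c/\eta}(B+\sigma_2^{c/\eta})\big)$. Choose
$$\sigma_2=m^{\eta/(2c)},\qquad \sigma_1^{1+2c/\eta}=\sqrt{\sigma_2}.$$
Then $\sigma_1=m^\delta$ with $\delta=\Omega(\varepsilon^2)$, and the query time is $\tilde O(m/\sqrt{\sigma_2}+\sqrt{m\sigma_2})=\tilde O(m^{1-\delta})$. Together with (3), this proves Theorem 2.1(c).

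### 4.2. Planar Networks with Arbitrary Slopes

Without a bound on the slopes, even a tiny detour to a landmark can be costly. We therefore recover the entries of the probes exactly. From now on $\eta=1/\lceil4/\varepsilon\rceil$.

**Proposition 4.2.** *Suppose that, for $\sigma\in\{\sigma_1,\sigma_2\}$, every probe in $G$ or in some $G_I$ can be represented in $O(m/\sigma)$ words so that any entry is recovered in time $Q(\sigma)$. Then TDO has a solution with space (3) and query time*
$$\tilde O\Big(\frac{m\sigma_1}{\sigma_2}\,Q(\sigma_1)+Q(\sigma_2)\Big).$$

*Proof.* Represent the light probes with $\sigma_1$ and the heavy ones with $\sigma_2$, and apply Theorem 3.4. □

The subnetworks $G_I$ are never stored. A binary search among the concavity-spoiling breakpoints of an arc decides whether it is quiet.

By Frederickson [8], for $1\le r\le n$ the edges of a planar graph can be partitioned into regions of $O(r)$ vertices each, so that only $O(n/\sqrt r)$ vertices belong to more than one region. Fix such a division with $r=\sigma^2$, and let each probe keep its entries at these boundary vertices and at its source.

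An optimal path to any other vertex $v$ stays in the region of $v$ after its last kept vertex. So the entry at $v$ is found by running Dijkstra's algorithm inside that region, starting from the kept entries. Backward probes are symmetric. Thus $Q(\sigma)=\tilde O(\sigma^2)$, and Theorem 2.1(b) follows with $\sigma_1=n^\delta$ and $\sigma_2=n^{1/3+\delta}$.

### 4.3. General Networks with Arbitrary Slopes

We finally show that a probe can be shrunk even in the absence of separators.

**Theorem 4.3.** *For $1\le\sigma\le m$, every probe in $G$ or in some $G_I$ has a representation of $O(m/\sigma)$ words. From it, with read access to the input, any entry is recovered exactly in time*
$$Q(\sigma)=2^{O(\log^2(\sigma\log m))}\log(K+2).$$
*The representation is built in randomized time polynomial in $m$ and $Q(\sigma)$.*

This implies Theorem 2.1(a). For $\sigma\ge\log m$ we have $Q(\sigma)=\tilde O(2^{c\log^2\sigma})$ with an absolute constant $c$. Define $\sigma_1,\sigma_2$ by
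$$c\log^2\sigma_2=\tfrac12\log m,\qquad \log\sigma_1+c\log^2\sigma_1=\tfrac12\log\sigma_2 .$$
Then $\log\sigma_1=\Theta(\log^{1/4}m)$, and Proposition 4.2 gives query time $\tilde O(m/\sqrt{\sigma_2}+\sqrt m)$.

#### 4.3.1. Overview of the Representation

By reversal, it suffices to treat a forward probe. Let $\pi(v)$ be its entry at $v$. A small set of stored entries can hit one long optimal path into each vertex. The difficulty is to follow this path backwards among exponentially many alternatives.

We double the length of the paths repeatedly, and prune the alternatives after each doubling. The pruning uses lower bounds obtained from landmarks, as in [9], and its analysis is a sampling argument in the style of [3]. There is no room to record which landmarks are relevant to a vertex, so we find them by inverting a function. Such a use of inversion in data structures goes back to [10, 15].

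**Proposition 4.4** (Fiat and Naor [6]). *For every $\varphi:\{1,\dots,M\}\to\{1,\dots,M\}$ and $k\ge1$ there is a data structure of $(1+M/k)\log^{O(1)}M$ words with the following property. Given any $w$, it finds a preimage of $w$, if one exists, using $k^3\log^{O(1)}M$ steps and evaluations of $\varphi$. It is built in randomized polynomial time.*

We also use the greedy hitting-set bound: at most $n$ subsets of $V$, each of size at least $h$, are all met by a set of $O((n/h)\log n)$ vertices.

For a sufficiently large constant $c_0$, put
$$b=\lceil\sigma\log^{c_0}m\rceil,\qquad s=b^4,\qquad J=\lceil\log_2b\rceil .$$
If $s^5>m$, we simply rerun the probe on request. So assume $s^5\le m$.

We build levels $j=0,\dots,J$. To *store* a vertex $v$ means to record $\pi(v)$ and the current level in a search tree. Each level ignores the vertices that are stored only by later levels. Level $j$ consists of a function $U_j\ge\pi$ and a digraph $H_j$ on $V$ without parallel arcs. Both are implicit, and they satisfy two invariants.

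**(I1)** Every vertex has in-degree at most $s$ in $H_j$. Each arc $wv$ stands for a nonempty set of $wv$-walks with exactly $2^j$ arcs each. Together these walks use at most $(2s)^j$ arcs of the network, called the *support* of $wv$.

Let $F_{wv}$ be the pointwise minimum of the arrival functions of these walks. It is an increasing bijection of $\mathbb R$, which we extend by $F_{wv}(\pm\infty)=\pm\infty$. Always $\pi(v)\le F_{wv}(\pi(w))$. We call $wv$ *tight* if the two sides are equal and finite.

**(I2)** If $U_j(v)>\pi(v)$, then a tight arc of $H_j$ enters $v$.

**Level 0.** Store the source and all vertices of in-degree greater than $s$ in $G$. Let $U_0$ equal $\pi$ on the stored vertices and $+\infty$ elsewhere. Let $H_0$ consist of the arcs of the probed network that enter unstored vertices. Both invariants hold.

**Squaring.** To build level $j+1$, let $H'$ have an arc $wv$ whenever $H_j$ has arcs $wx$ and $xv$ for some $x$. This arc stands for all the corresponding concatenations, so that
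$$F'_{wv}=\min_x\,F_{xv}\circ F_{wx},\qquad (F'_{wv})^{-1}=\max_x\,F_{wx}^{-1}\circ F_{xv}^{-1}. \tag{5}$$
In-degrees in $H'$ are at most $s^2$, and supports have size at most $(2s)^{j+1}$. Put
$$U'(v)=\min\Big\{U_j(v),\ \min_{xv\in H_j}F_{xv}(U_j(x))\Big\}.$$
Call $v$ *open* if $U'(v)>\pi(v)$. Let $Y$ be the set of open vertices entered by fewer than $b$ tight arcs of $H'$. For an arc $wv$ of $H'$ with $v\in Y$, define
$$\lambda(w,v)=(F'_{wv})^{-1}(\pi(v)).$$
This is a lower bound on $\pi(w)$, and it equals $\pi(w)$ exactly when $wv$ is tight.

**Storing.** In the following steps, neighbours and arcs refer to $H'$.

1. Store a hitting set that contains the tail of a tight arc into each open vertex outside $Y$.
2. For each $w$ with at least $b^3$ out-neighbours in $Y$, select $b^3$ of them with the largest values $\lambda(w,v)$. Let $Z\subseteq Y$ be a hitting set for these selections. Store $Z$; its members are the *landmarks*.
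3. Store the tail of every tight arc into a landmark. Also store every vertex with more than $s^2$ out-neighbours in $Z$.
4. Let $\ell(w)$ be the maximum of $\lambda(w,z)$ over the out-neighbours $z\in Z$ of $w$, or $-\infty$ if there are none. The *key* of an arc $wv$ is $F'_{wv}(\ell(w))$. An arc into $v\in Y$ is *live* if its key is less than $\pi(v)$. Store every $v\in Y$ entered by at least $s$ live arcs.

**Pruning.** Among the arcs of $H'$ that enter $v$ from unstored vertices, $H_{j+1}$ keeps the $s$ with the smallest keys, or all of them if there are fewer. Ties are broken by vertex names. Put $U_{j+1}(v)=\pi(v)$ if $v$ is stored, and otherwise
$$U_{j+1}(v)=\min\Big\{U'(v),\ \min_{wv\in H',\ w\text{ stored}}F'_{wv}(\pi(w))\Big\}.$$

#### 4.3.2. Correctness of the Representation

**Proposition 4.5.** *If level $j$ satisfies the invariants, then so does level $j+1$.*

*Proof.* Invariant (I1) and the inequality $U_{j+1}\ge\pi$ hold by construction. Suppose that $U_{j+1}(v)>\pi(v)$. Then $v$ is open and unstored.

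Since $U_j(v)>\pi(v)$, there is a tight arc $xv$ in $H_j$. We have $U_j(x)>\pi(x)$, for otherwise $U'(v)=\pi(v)$. So there is a tight arc $wx$ in $H_j$ as well, and $wv$ is tight in $H'$.

No tight arc of $H'$ into $v$ has a stored tail, for otherwise $U_{j+1}(v)=\pi(v)$. Hence $w$ is unstored, and $v\in Y$ by Step 1. By Step 3, no arc from $w$ to a landmark is tight, so $\ell(w)<\pi(w)$. Strict monotonicity gives
$$F'_{wv}(\ell(w))<F'_{wv}(\pi(w))=\pi(v).$$
Thus $wv$ is live. By Step 4, fewer than $s$ live arcs enter $v$. Their keys are smaller than those of all other arcs into $v$, so $wv$ is kept. □

Now consider a vertex $v$ with $U_J(v)>\pi(v)$. By (I2), some $wv$-walk $p$ with $2^J\ge b$ arcs lies in the support of an arc of $H_J$ into $v$ and satisfies $Arr[p](\pi(w))=\pi(v)$. This walk reaches each of its vertices $x$ exactly at time $\pi(x)$; otherwise, by the strict FIFO property, $v$ could be reached before $\pi(v)$. Delays are positive, so these vertices are distinct. Fix one such walk for each such $v$, and store a hitting set for their vertex sets.

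To recover $\pi(v)$, form the union of the supports of the arcs of $H_J$ into $v$. Run Dijkstra's algorithm in this subnetwork, starting from all its stored vertices at their stored times. Return the smaller of $U_J(v)$ and the label found at $v$.

Both numbers are at least $\pi(v)$. If the first is not equal to $\pi(v)$, then the second is, by the choice of the last hitting set.

#### 4.3.3. Time and Space Complexity of the Representation

An *access* to level $j$ is one of the following operations: computing $U_j(v)$, listing the arcs of $H_j$ into $v$, evaluating some $F_{wv}$ or its inverse at a point, or listing a support.

**Proposition 4.6.** *Level $j+1$ can be represented in $(m/b)\log^{O(1)}m$ additional words. An access to it takes $b^{O(1)}$ accesses to level $j$, and $b^{O(1)}$ further steps apart from writing its output.*

Before proving this, we note that it completes the proof of Theorem 4.3. Level 0, the $J=O(\log m)$ further levels and the last hitting set take $(m/b)\log^{O(1)}m$ words. The exponent does not depend on $c_0$, so this is $O(m/\sigma)$ when $c_0$ is large.

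An access to level 0 takes time $b^{O(1)}\log(K+2)$, so an access to level $J$ takes time $b^{O(J)}\log(K+2)$. The final search involves at most $s(2s)^J=b^{O(J)}$ arcs. Since $b^{O(J)}=2^{O(\log^2b)}$, the stated recovery time follows. Building the levels takes polynomially many accesses and steps.

*Proof.* We first count the stored vertices. Step 1 stores $O((n/b)\log n)$ of them. Step 2 stores $|Z|=O((n/b^3)\log n)$. Step 3 stores at most $b|Z|$ tails of tight arcs, because $Z\subseteq Y$. It stores at most $|Z|$ other vertices, because at most $s^2|Z|$ arcs enter $Z$.

For Step 4, observe that an arc $wv$ with $v\in Y$ is live exactly when $\lambda(w,v)>\ell(w)$. We claim that fewer than $b^3$ live arcs leave any vertex $w$. This is clear if $w$ has fewer than $b^3$ out-neighbours in $Y$. Otherwise its selection contains a landmark $z$, and every live arc $wv$ has $\lambda(w,v)>\lambda(w,z)$. So $v$ is one of the other selected vertices, which proves the claim. There are thus at most $nb^3$ live arcs, and Step 4 stores at most $nb^3/s=n/b$ vertices.

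We turn to the accesses. By (5) and the definitions, every operation on $H'$, $U'$ or $U_{j+1}$ takes $b^{O(1)}$ accesses to level $j$. To list the arcs of $H_{j+1}$ into $v$, we also need $\ell(w)$ for at most $s^2$ unstored vertices $w$. The entries of the landmarks are stored, so it suffices to find all out-neighbours in $Z$ of an unstored vertex.

Say that two landmarks *conflict* if they have a common in-neighbour with at most $s^2$ out-neighbours in $Z$. A landmark has at most $s^2$ in-neighbours, and hence fewer than $s^4$ conflicts. Colour $Z$ greedily with $s^4$ colours so that conflicting landmarks differ, and record the colours.

For each colour $\chi$, define $\varphi_\chi:V\times\{1,\dots,s^2\}\to V\cup\{\bot\}$ as follows. If $z$ is a landmark of colour $\chi$ with at least $i$ in-neighbours, then $\varphi_\chi(z,i)$ is its $i$-th in-neighbour in $H'$. Otherwise $\varphi_\chi(z,i)=\bot$. One evaluation takes $O(s)$ accesses to level $j$. By Step 3 and the colouring, an unstored vertex has at most one preimage under each $\varphi_\chi$. Inverting all $s^4$ functions at $w$ therefore yields all its out-neighbours in $Z$.

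Apply Proposition 4.4 to each $\varphi_\chi$, with $M=ns^2$ and $k=s^7$. The inversions at $w$ take $s^4k^3\log^{O(1)}m=b^{O(1)}$ steps and evaluations. Since $s^5\le m$, the structures occupy
$$s^4\Big(1+\frac{n}{s^5}\Big)\log^{O(1)}m\le\frac mb\log^{O(1)}m$$
words in total. □
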